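# A Short Convergence Proof for Reshaped Wirtinger Flow with Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Peng, Xia and Huang showed that resampled Reshaped Wirtinger Flow (RWF), started at random, recovers a signal $x\in\mathbb R^n$ from Gaussian magnitude measurements to accuracy $\epsilon$ in $O(\log n+\log(1/\epsilon))$ iterations. We give a short, self-contained proof. During the first pass through the data, the iterates move through one nested family of convex sets, by two applications of the triangle inequality. In later passes, each step is controlled by two matrices that do not depend on the iterate. The only concentration inequality needed is Bernstein's, and no local convergence theorem is assumed. The argument also lowers the sample requirement from $m\gtrsim n\log^2n\log^3m$ to $m\gtrsim n\log^2n\log m$.

## 1. Introduction

### 1.1 Background and motivation

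In real phase retrieval one observes
$$y_i=|a_i^\top x|,\qquad i=1,\dots,m,$$
for known vectors $a_i\in\mathbb R^n$, and seeks $x$ up to sign. The RWF method of Zhang and Liang [2] is gradient descent on the nonsmooth loss $\frac1{2m}\sum_i(|a_i^\top z|-y_i)^2$. For Gaussian $a_i$, it converges linearly from a spectral initialization.

Li, Peng, Xia and Huang [1] showed that a random initialization suffices if the data are split into $O(\log n)$ blocks that are used cyclically. Their proof follows the components of the iterate parallel and orthogonal to $x$, each up to a small relative error. This requires a lower bound on the orthogonal component, although the aim is to make that component small. The resulting argument involves five stopping times and several case distinctions, and it ends by invoking the local theory of [2]. We show that all of these steps can be avoided.

### 1.2 Our contributions

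Let $\|x\|=1$. The proof rests on two observations.

First, angle and distance can be controlled by one parameter. The sets
$$\mathcal D_t=\{z:\ \langle z,x\rangle>t\|z\|,\ \ \|z-x\|\le4(1-t)\},\qquad 0<t<1,\tag{1}$$
shrink to $\{x\}$ as $t\to1$. A step of size $\mu$ on a fresh block takes a point of $\mathcal D_t$ into $\mathcal D_{t+\mu t(1-t)/10}$ with high probability. This logistic recursion covers both the escape from near-orthogonality and the linear convergence to $x$. It needs no stopping times and no lower bound on the norm or the orthogonal component of the iterate.

Second, one pass brings the error below a small multiple of $n^{-1/2}$. At that distance, a measurement can receive the wrong sign only if $a_i$ lies in a fixed set of small Gaussian measure. The reuse of blocks therefore reduces to ordinary covariance estimation.

### 1.3 Related work

The algorithm and the theorem are those of [1]. That paper also contains the formula for the mean gradient, which we rederive, and proves that the angle to the signal improves at each early step. It builds on the analysis of randomly initialized Wirtinger Flow by Chen, Chi, Fan and Ma [3].

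Resampling in phase retrieval goes back to Netrapalli, Jain and Sanghavi [4]. T. Zhang [5] analyzed alternating minimization by improving the angle on fresh blocks and then reusing the blocks under a uniform local estimate. We keep this overall plan. Kwon et al. [6] used angle arguments in a four-phase analysis of EM for mixed linear regression. For that model, Yi, Caramanis and Sanghavi [7] obtained exact recovery by first making the error polynomially small.

For the present loss, Tan and Vershynin [8] analyzed online stochastic gradient descent in three phases. Chandrasekher, Pananjady and Thrampoulidis [9] used Gaussian comparison inequalities to treat randomly initialized RWF with fresh data at every step. They obtain sharp rates and allow noise, which we do not attempt.

Local contraction on a ball of constant radius was proved in [2] and by Hand, Leong and Voroninski [10]. The latter squeeze a discontinuous matrix function between two Lipschitz ones in the semidefinite order. Our Lemma 3.2 also uses a semidefinite squeeze, but on our smaller ball the two bounds can be constant.

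### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\sigma$ for the sign function, with $\sigma(0)=0$. Set $\operatorname{dist}(z,x)=\min\{\|z-x\|,\|z+x\|\}$. The letters $c,C$ denote positive absolute constants whose values may change. The dimension $n$ and the block size $\tilde m$ are at least $2$.

### 1.5 Organization

Section 2 states the results, and Section 3 deduces them from two lemmas. Section 4 is a brief discussion. Section 5 collects standard Gaussian facts, and Sections 6 and 7 prove the two lemmas.

## 2. Algorithm and main results

**Algorithm 1 (resampled RWF [1]).** Split the $m=K\tilde m$ measurements into blocks $\mathcal I_0,\dots,\mathcal I_{K-1}$ of size $\tilde m$. Given $z_0$ and a step size $\mu$, iterate
$$z_{k+1}=z_k-\mu\nabla f_{k\bmod K}(z_k),\qquad \nabla f_j(z):=\frac1{\tilde m}\sum_{i\in\mathcal I_j}\big(|a_i^\top z|-y_i\big)\,\sigma(a_i^\top z)\,a_i .$$

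**Theorem 2.1.** *Fix $x\ne0$, $0<\mu\le1$ and $0<\delta\le1/(4\sqrt n)$. Let the $a_i\sim\mathcal N(0,I_n)$ be independent. Let $z_0$ be independent of them and satisfy*
$$|\langle z_0,x\rangle|>\delta\|z_0\|\|x\|,\qquad\|z_0\|\le3\|x\|.\tag{2}$$
*Suppose that $K\ge110\,\mu^{-1}\log(1/\delta)$ and $\tilde m\ge C\delta^{-2}\log\tilde m$, with $C$ a sufficiently large absolute constant. Then, with probability at least $1-K\tilde m^{-11}$,*
$$\operatorname{dist}(z_k,x)\le\frac4\delta\Big(1-\frac\mu{11}\Big)^k\|x\|\qquad\text{for all }k\ge0.\tag{3}$$

A special case is the main theorem of [1], with $\log\tilde m$ in place of $\log^3\tilde m$ in the block size.

**Corollary 2.2.** *Let $\mu\in(0,1]$ and $\gamma\in(0,1)$ be constants, and let $K=C_0\log n$ for a constant $C_0\ge440/\mu$. Let $x$ and the $a_i$ be as above. Let $z_0$ be independent of the $a_i$ and satisfy*
$$\frac{|\langle z_0,x\rangle|}{\|x\|^2}\ge\frac1{2\sqrt{n\log n}},\qquad\|z_0\|\le\Big(1+\frac1{\log n}\Big)\|x\|.\tag{4}$$
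*If $\tilde m\ge Cn\log n\log\tilde m$, then there is $T_\gamma=O(\log n)$ such that, with probability $1-O(\tilde m^{-10})$ and with $\rho=\mu/11$,*
$$\operatorname{dist}(z_k,x)\le\gamma(1-\rho)^{k-T_\gamma}\|x\|\qquad\text{for all }k\ge T_\gamma .$$

**Remark 2.1.** The constant $C_0$ must be large in [1] as well, since each of the first $T_\gamma$ steps there uses a fresh block.

The statement in [1] has $\mu=c/\|x\|$, and $\|x\|$ in place of $\|x\|^2$ in (4). Its proof normalizes $\|x\|=1$, where the formulations agree. For any other fixed $x$, the literal statement follows from Theorem 2.1 with $\delta^{-1}=6\max\{1,\|x\|\}\sqrt{n\log n}$. The constants then depend on $\|x\|$, as the step size does. This covers the whole range $\mu\in(0,1/2]$ prescribed by the algorithm in [1].

**Remark 2.2.** If $z_0\sim\mathcal N(0,n^{-1}\|x\|^2I_n)$, then $|\langle z_0,x\rangle|\le3\delta\|x\|^2$ has probability at most $3\delta\sqrt n$, and $\|z_0\|>3\|x\|$ has probability at most $e^{-2n}$. So (2) holds with probability at least $1-3\delta\sqrt n-e^{-2n}$.

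## 3. Proof of main result

Condition on $z_0$. The problem is invariant under rotations, under a common rescaling of $x$ and $z_0$, and under $x\mapsto-x$. From now on we therefore assume
$$x=e_1,\qquad\langle z_0,x\rangle>0 .$$
The next two lemmas concern a single block. We denote its vectors by $a_1,\dots,a_{\tilde m}$, its gradient by $\nabla f$, and its update by $z^+=z-\mu\nabla f(z)$. The first lemma is about one fixed point of a set (1).

**Lemma 3.1.** *Fix $t\in[\delta,1)$ and $z\in\mathcal D_t$. With probability at least $1-2ne^{-c\delta^2\tilde m}$,*
$$z^+\in\mathcal D_{t^+},\qquad\text{where }\ t^+=t+\frac\mu{10}\,t(1-t).$$

The proof is in Section 6. The second lemma is uniform in $z$, so it applies to blocks that have already been used.

**Lemma 3.2.** *Let $\tau=10^{-5}/\sqrt n$ and $\tilde m\ge Cn$. With probability at least $1-4e^{-c\tilde m}$, every $z$ with $\|z-x\|\le\tau$ satisfies*
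$$\|z^+-x\|\le(1-\mu/2)\|z-x\| .$$

The proof is in Section 7.

*Proof of Theorem 2.1.* Define the deterministic sequence $t_0=\delta$, $t_{k+1}=t_k^+$. It stays in $[\delta,1)$, and
$$\frac{1-t_{k+1}}{t_{k+1}}=\Big(1-\frac{\mu}{10+\mu(1-t_k)}\Big)\frac{1-t_k}{t_k}\le\Big(1-\frac\mu{11}\Big)\frac{1-t_k}{t_k}.$$
Hence $1-t_k\le\delta^{-1}(1-\mu/11)^k$, and the bound in (3) holds whenever $z_k\in\mathcal D_{t_k}$.

By (2) and $\langle z_0,x\rangle>0$, we have $\|z_0-x\|\le\sqrt{10}$. This is less than $4(1-\delta)$ because $\delta<1/5$, so $z_0\in\mathcal D_{t_0}$. For $k<K$, the iterate $z_k$ is independent of block $k$. Apply Lemma 3.1 conditionally on $z_k$ for $k=0,\dots,K-1$, and apply Lemma 3.2 to every block. For $C$ large, the total failure probability is at most
$$K(2n+4)e^{-c\delta^2\tilde m}\le K\tilde m^{-11}.$$

Outside the failure event, $z_k\in\mathcal D_{t_k}$ for all $k\le K$, which gives (3) for these $k$. In particular,
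$$\|z_K-x\|\le4\delta^{-1}e^{-\mu K/11}\le4\delta^9\le5^{-8}/\sqrt n\le\tau .$$
By Lemma 3.2, every later step multiplies $\|z_k-x\|$ by at most $1-\mu/2\le1-\mu/11$. This gives (3) for $k>K$. $\square$

*Proof of Corollary 2.2.* Take $\delta=1/(6\sqrt{n\log n})$. For $n\ge2$ we have $\delta\le1/(4\sqrt n)$ and $\log(1/\delta)\le4\log n$. Also $1+1/\log n<3$, so (4) implies (2). Theorem 2.1 applies, with $K\tilde m^{-11}=O(\tilde m^{-10})$. The choice $T_\gamma=\lceil11\mu^{-1}\log(4/(\gamma\delta))\rceil=O(\log n)$ gives $4\delta^{-1}(1-\rho)^{T_\gamma}\le\gamma$, and the claim follows from (3). $\square$

## 4. Conclusion and discussion

Convergence of resampled RWF follows from one set inclusion for fresh blocks and one matrix comparison for reused blocks. The argument only encloses the iterates, so it does not give the two-sided description of their components found in [1, 9]. We have not optimized the constants. Independence is essential in Lemma 3.1, and, like [1], we prove nothing about RWF without resampling.

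## 5. Preliminaries

The first two lemmas are textbook concentration bounds.

**Lemma 5.1 (Bernstein's inequality).** *Let $X_1,\dots,X_{\tilde m}$ be independent copies of a random variable $X$. Suppose $|X|\le|GG'|$, where $G,G'$ are standard normal and possibly dependent. Then for $0<s\le1$,*
$$\mathbb P\Big(\Big|\frac1{\tilde m}\sum_iX_i-\mathbb EX\Big|>s\Big)\le2e^{-cs^2\tilde m}.$$

This is [11, Corollary 5.17 and Remark 5.18], since $|X|\le(G^2+G'^2)/2$ bounds the sub-exponential norm of $X$ by an absolute constant.

**Lemma 5.2.** *For a fixed measurable $w:\mathbb R^n\to[-1,1]$, put $S_w=\frac1{\tilde m}\sum_iw(a_i)a_ia_i^\top$. If $\tilde m\ge Cn$, then $\|S_w-\mathbb ES_w\|\le1/4$ with probability at least $1-2e^{-c\tilde m}$.*

*Proof.* There is a set of at most $9^n$ unit vectors $u$ such that $\|B\|\le2\max_u|u^\top Bu|$ for every symmetric matrix $B$ [11, Lemmas 5.2 and 5.4]. Apply Lemma 5.1 to $X=w(a)(a^\top u)^2$ with $s=1/8$, and take a union bound. $\square$

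The third lemma describes the mean gradient.

**Lemma 5.3.** *Let $z\neq0$ make an angle $\theta\in[0,\pi/2]$ with the unit vector $x$. Then $\mathbb E\nabla f(z)=z-g$, where*
$$g=px+qz,\qquad p\ge\frac2\pi\cos\theta,\qquad q\ge0,\qquad\|g-x\|\le\frac4\pi(1-\cos\theta).$$

*Proof.* Since $\mathbb E\,aa^\top=I_n$, we have $g=\mathbb E[\,|a^\top x|\,\sigma(a^\top z)\,a\,]$. Take a plane containing $x$ and $z$. The component of $a$ orthogonal to it is independent of the rest and centered, so it contributes nothing.

Identify the plane with $\mathbb C$ so that $x=1$ and $z=\|z\|e^{\mathrm i\theta}$. The projection of $a$ is $Re^{\mathrm i\psi}$, where $\mathbb ER^2=2$ and $\psi$ is uniform and independent of $R$. The integrand is even in $a$, so
$$g=g(\theta)=\frac2\pi\int_{\theta-\pi/2}^{\theta+\pi/2}|\cos\psi|\,e^{\mathrm i\psi}\,d\psi .$$
Thus $g(0)=1$ and $g'(\theta)=\frac{4\mathrm i}\pi\sin\theta\,e^{\mathrm i\theta}=\frac2\pi(e^{2\mathrm i\theta}-1)$. Integrating $|g'|=\frac4\pi\sin\theta$ gives the bound on $\|g-x\|$. Integrating $g'$ gives
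$$g=\frac2\pi\Big(\frac\pi2-\theta\Big)x+\frac{2\sin\theta}{\pi}\frac z{\|z\|}.$$
Finally, $\frac\pi2-\theta\ge\sin(\frac\pi2-\theta)=\cos\theta$. $\square$

## 6. Proof of Lemma 3.1

Write $h=z-x$ and $\xi_i=(|a_i^\top z|-|a_i^\top x|)\,\sigma(a_i^\top z)$. Then
$$\nabla f(z)=\frac1{\tilde m}\sum_i\xi_ia_i,\qquad|\xi_i|\le|a_i^\top h|.\tag{5}$$
Let $r=\mathbb E\nabla f(z)-\nabla f(z)$. Since $\|h\|\le4(1-t)$, Lemma 5.1 applies to each coordinate of $\xi_ia_i/(4(1-t))$. Take $s=\delta/64$. With probability at least $1-2ne^{-c\delta^2\tilde m}$, every coordinate of $r$ has absolute value at most $\delta(1-t)/16$. As $x=e_1$ and $\delta\le\min\{t,n^{-1/2}\}$, this gives
$$|\langle r,x\rangle|\le\frac{t(1-t)}{16},\qquad\|r\|\le\frac{1-t}{16}.\tag{6}$$
The rest is deterministic. We have $z^+=(1-\mu)z+\mu g+\mu r$, with $g$ as in Lemma 5.3 and $\cos\theta>t$.

*Distance.* By the triangle inequality, Lemma 5.3 and (6),
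$$\|z^+-x\|\le(1-t)\Big[4(1-\mu)+\frac{4\mu}\pi+\frac\mu{16}\Big]\le4(1-t)\Big(1-\frac\mu2\Big)\le4(1-t^+).$$
The last step uses $1-t^+=(1-t)(1-\mu t/10)$. In particular, $\|z^+\|\le5$.

*Angle.* The function $\phi(v)=\langle v,x\rangle-t\|v\|$ is positively homogeneous, and it is superadditive by the triangle inequality. We have $\phi(z)>0$ and $\phi(x)=1-t$, and (6) gives $\phi(r)\ge-t(1-t)/8$. Since $z^+=(1-\mu+\mu q)z+\mu px+\mu r$ with $q\ge0$ and $p\ge2t/\pi$,
$$\phi(z^+)\ge\Big(\frac2\pi-\frac18\Big)\mu t(1-t)>\frac\mu2\,t(1-t)=5(t^+-t)\ge(t^+-t)\|z^+\| .$$
This says that $\langle z^+,x\rangle>t^+\|z^+\|$. Hence $z^+\in\mathcal D_{t^+}$. $\square$

## 7. Proof of Lemma 3.2

Let $E=\{a:|a^\top x|\le\tau\|a\|\}$, and let $w=-1$ on $E$ and $w=1$ elsewhere. For $a\sim\mathcal N(0,I_n)$, the bound on the normal density and Markov's inequality give
$$\mathbb P(a\in E)\le\mathbb P(|a^\top x|\le10^{-3})+\mathbb P(\|a\|^2\ge10^4n)\le10^{-3}+10^{-4}.$$
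For a unit vector $u$ we have $\mathbb E(a^\top u)^4=3$, so by Cauchy–Schwarz,
$$u^\top(\mathbb ES_w)u=1-2\,\mathbb E\big[\mathbf 1_E(a)(a^\top u)^2\big]\ge1-2\sqrt{3\,\mathbb P(a\in E)}\ge\frac34 .$$
Apply Lemma 5.2 to $w$ and to the constant function $1$. With probability at least $1-4e^{-c\tilde m}$,
$$S_w\succeq\tfrac12I_n,\qquad S_1\preceq\tfrac54I_n.\tag{7}$$

Assume (7), and take any $z=x+h$ with $\|h\|\le\tau$. By (5), we can write $\xi_i=d_i\,a_i^\top h$ with $|d_i|\le1$. If $a_i\notin E$, then $|a_i^\top h|<|a_i^\top x|$. In that case $a_i^\top z$ and $a_i^\top x$ have the same nonzero sign, and we may take $d_i=1$. Thus $w(a_i)\le d_i\le1$ for all $i$, and
$$\nabla f(z)=Mh,\qquad M=\frac1{\tilde m}\sum_id_ia_ia_i^\top,\qquad S_w\preceq M\preceq S_1 .$$
By (7), $\|I_n-M\|\le1/2$. Therefore
$$\|z^+-x\|=\|(1-\mu)h+\mu(I_n-M)h\|\le(1-\mu/2)\|h\| .\qquad\square$$
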